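\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SP}{\mathrm{SP}_T}
\newcommand{\Top}{\mathrm{Top}_k}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hier}{\mathrm{hier}}
\newcommand{\Dg}{\Delta_{\mathrm{graph}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{A Margin-Free Proof of the Sample Complexity Separation between Flat and Hierarchical Theorem Provers}}
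\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem prover that reuses lemmas can make exponentially fewer decisions than one that inlines them. Sonoda, Akiyama, and Uezato turned this gap into an exponential separation between the sample sizes certified to suffice for the two provers. Their proof controls the probability that a student and its teacher shortlist different actions, using a Tsybakov margin condition. We give a shorter proof that never asks whether the shortlists agree. We reweight the student's policy toward the teacher's shortlist and apply $\log x\le x-1$ once. This shows that the student omits at most $3/2$ times as much teacher mass as the teacher's own shortlist does, plus four times the KL error. A union bound then gives the whole separation theorem. The margin condition is not needed, and the sufficient sample size improves from order $(L/\delta)^{1/(p\gamma)}$ to order $(L/\delta)^{1/\gamma}$. Here $L$ is the average number of decisions, $\delta$ the failure level, $\gamma$ the learning-curve exponent, and $p<1$ the exponent supplied by the margin.
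\end{abstract}

\section{Introduction}

A learned theorem prover ranks candidate actions and lets a verifier explore the best $k$ of them. It recovers a teacher's proof if every action of that proof is shortlisted. A flat prover faces this test at every copy of a repeated subproof, whereas a hierarchical prover faces it once per shared block.

\citet[Theorem~6]{sau2026a} quantified the difference. If the one-step imitation error decays like $N^{-\gamma}$ in the number $N$ of training proofs, then order $(L/\delta)^{1/(p\gamma)}$ proofs suffice for failure probability $\delta$. Here $L$ is the average number of decisions and $p=\beta/(\beta+2)$ comes from a margin exponent $\beta$. An exponential gap in $L$ therefore becomes an exponential gap between the certified sample sizes. This note asks: \emph{how little is needed to pass from imitation error to successful search?}

The original proof bounds the extra mass omitted by the student by the indicator that the two shortlists differ. It then exchanges a pair of actions to get a total-variation lower bound, splits the states at a margin threshold, applies Pinsker's and Markov's inequalities, and optimizes the threshold. We replace all of these steps by one observation. If the student omits much more teacher mass than necessary, then shifting its probability toward the teacher's shortlist lowers its log-loss. No shift can gain more than the student's KL error.

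\paragraph{Why is the margin unnecessary?}
A margin condition makes near-ties rare. But exchanging two nearly tied actions changes the omitted mass only by a factor close to one. The separation theorem already tolerates such a factor, because it assumes an intrinsic loss of at most $\delta/2$ and asks for failure probability at most $\delta$.

\paragraph{Contributions.}
\begin{itemize}
\item We prove one success guarantee for both provers, using only $\log x\le x-1$ and a union bound (Theorem~\ref{thm:success}).
\item We deduce every conclusion of the separation theorem, without the margin condition and for every $p\in(0,1]$ (Theorem~\ref{thm:main}). The new endpoint $p=1$ is the best that the hypotheses allow.
\end{itemize}
Appendix~\ref{app:proofs} contains the entire proof and relies on no outside result.

\paragraph{Relation to prior work.}
The model, the union bound over decisions, and the form of the certificates are due to \citet{sau2026a}. Our contribution is the step from KL error to omission probability. Its closest precedents are the classification bounds of \citet{yang2024,yang2025} and \citet{foster2021}, which Appendix~\ref{app:related} discusses.

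\paragraph{Notational Convention.}
Logarithms are natural. For distributions $q,\pi$ on a finite set, $\KL(q\|\pi)=\sum_{a:q(a)>0}q(a)\log(q(a)/\pi(a))$, and $\Top(\pi)$ is the set of the $k$ most probable elements under $\pi$, with a fixed rule for ties.

\section{Proof Search as a Markov Decision Process}

We use the model of \citet{sau2026a}. A low-level state lists the open goals, an action is a tactic, and the verifier supplies a deterministic transition. A hierarchical proof also has a directed acyclic graph $M$ of proof blocks. High-level actions select, expand, close, and reuse blocks, and low-level actions prove each block once. Substituting a fresh copy of a block's proof at each of its uses gives the flat proof.

There are thus three decision types, $\tau\in\{\fl,\hi,\lo\}$. A teacher, conditioned on success, generates an initial state $s_0$ and, for each type it uses, a trace
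\[
y_\tau=\bigl((s_1,a_1),\ldots,(s_{n_\tau},a_{n_\tau})\bigr)
\]
of state--action pairs. The \emph{statistical provability} $\SP$ of a trained student is the probability that its search proves a fresh $s_0$ from this law within horizon $T$.

\section{Common Assumptions}

\paragraph{Quantities.}
Let $L_\tau:=\EE[n_\tau]\in(0,\infty)$. The occurrence-weighted law $\calD_\tau$ of a state--action pair is defined by
\begin{equation}\label{eq:occ}
\EE\Bigl[\sum_{i=1}^{n_\tau}f(s_i,a_i)\Bigr]=L_\tau\,\EE_{\calD_\tau}[f(s,a)]
\qquad(f\ge0).
\end{equation}
The teacher kernel $q_\tau(\cdot\mid s)$ is the conditional law of $a$ given $s$ under $\calD_\tau$. Both it and the student kernel $\pi_\tau(\cdot\mid s)$ are distributions on a finite candidate set $\calA_\tau(s)$ with more than $k$ elements. The intrinsic top-$k$ loss and the imitation error are
\[
\eta_\tau:=\PP_{\calD_\tau}\bigl(a\notin\Top(q_\tau(\cdot\mid s))\bigr),
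\qquad
e_\tau:=\EE_{\calD_\tau}\bigl[\KL(q_\tau(\cdot\mid s)\|\pi_\tau(\cdot\mid s))\bigr].
\]
A hierarchical student also proposes a graph from $s_0$. The proposal \emph{covers} $M$ if the teacher's high-level certificate embeds in it with the same block interfaces, dependencies, and required candidate sets. Let $\Dg$ be the probability that it does not.

\begin{assumption}[Search completeness]\label{ass:complete}
The search succeeds within horizon $T$ whenever $a_i\in\Top(\pi_\tau(\cdot\mid s_i))$ at every teacher decision of each type $\tau$ that the student uses and, for a hierarchical student, the proposed graph covers $M$.
\end{assumption}

This is the completeness assumption of the original theorem. That theorem also assumes that the gap $g_\tau(s)$ between the $k$th and $(k+1)$th largest teacher probabilities satisfies
\begin{equation}\label{eq:margin}
\PP_{\calD_\tau}(g_\tau(s)\le u)\le C_\tau u^{\beta_\tau}\qquad(u>0)
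\end{equation}
for some $C_\tau,\beta_\tau>0$. Our theorems do not assume \eqref{eq:margin}.

\section{Settings 1--2: Flat and Hierarchical Students}

\paragraph{Data Generation and Learning.}
The teacher produces flat proofs in Setting~1 and hierarchical proofs in Setting~2. \citet{sau2026a} train by maximum likelihood, weighted in Setting~2 by a posterior over the latent graph. The guarantee below holds for any fixed student, however it was trained.

\paragraph{Test-Time Search.}
The flat student explores the shortlists of $\pi_{\fl}$. For this student, put $I=\{\fl\}$ and $\Delta=0$. The hierarchical student proposes a graph, explores the shortlists of $\pi_{\hi}$ and $\pi_{\lo}$, and stores solved blocks. For this student, put $I=\{\hi,\lo\}$ and $\Delta=\Dg$.

\begin{theorem}[Settings 1--2 success guarantee]\label{thm:success}
Under Assumption~\ref{ass:complete}, for either student and any exponents $p_\tau\in(0,1]$,
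\[
1-\SP\le\Delta+\sum_{\tau\in I}L_\tau\Bigl(\tfrac32\eta_\tau+4e_\tau^{p_\tau}\Bigr).
\]
\end{theorem}

The original guarantees have coefficient $1$ on $\eta_\tau$. Accepting $3/2$ is what frees the exponents from the margin.

\section{Setting 3: One Teacher, Two Students}

\paragraph{Data Generation and Evaluation.}
Both students receive $N$ independent flattened proofs from the same hierarchical teacher, and both are tested on that teacher's law of $s_0$. The flat quantities refer to the unfolded traces. Write $L_{\hier}:=L_{\hi}+L_{\lo}$.

\begin{theorem}[Setting 3 sufficient trace counts without a margin]\label{thm:main}
Let Assumption~\ref{ass:complete} hold for both students and let $\delta\in(0,1)$. Suppose that
\[
L_{\fl}\eta_{\fl}\le\delta/2,
\qquad
\Dg+L_{\hi}\eta_{\hi}+L_{\lo}\eta_{\lo}\le\delta/2,
\]
and that the policies trained on $N$ traces satisfy $e_\tau\le a_\tau N^{-\gamma_\tau}$, where $a_\tau,\gamma_\tau>0$. Choose any $p_\tau\in(0,1]$ and any constants $c_\tau\ge8$. Put $b_\tau:=c_\tau a_\tau^{p_\tau}$ and
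\begin{equation}\label{eq:cert}
\bar N_{\fl}(\delta):=\Bigl(\frac{2b_{\fl}L_{\fl}}{\delta}\Bigr)^{1/(p_{\fl}\gamma_{\fl})},
\qquad
\bar N_{\hier}(\delta):=\max_{\tau\in\{\hi,\lo\}}\Bigl(\frac{4b_\tau L_\tau}{\delta}\Bigr)^{1/(p_\tau\gamma_\tau)}.
\end{equation}
\begin{enumerate}
\item[(i)] Each student has $\SP\ge1-\delta$ once $N$ is at least its threshold in \eqref{eq:cert}. Up to constants, the certified sample sizes are thus $(L_{\fl}/\delta)^{1/(p_{\fl}\gamma_{\fl})}$ and $\max_{\tau\in\{\hi,\lo\}}(L_\tau/\delta)^{1/(p_\tau\gamma_\tau)}$.
\item[(ii)] If the three products $p_\tau\gamma_\tau$ have a common value $p\gamma$, then
\[
\frac{\bar N_{\fl}(\delta)}{\bar N_{\hier}(\delta)}
\ge\Bigl(\kappa\,\frac{L_{\fl}}{L_{\hier}}\Bigr)^{1/(p\gamma)},
\qquad
\kappa:=\frac{b_{\fl}}{2\max\{b_{\hi},b_{\lo}\}}.
\]
\item[(iii)] Consider a family indexed by $D$ with a fixed common exponent $p\gamma$ and comparable constants $b_\tau$. If $L_{\fl}/L_{\hier}=\exp(\Omega(D))$, then $\bar N_{\fl}/\bar N_{\hier}\ge\exp(\Omega(D))$. If $L_{\fl}/L_{\hier}=\Omega(D^m)$, then $\bar N_{\fl}/\bar N_{\hier}=\Omega(D^{m/(p\gamma)})$.
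\end{enumerate}
\end{theorem}

Theorem~6 of \citet{sau2026a} is the case $p_\tau=\beta_\tau/(\beta_\tau+2)$, and \eqref{eq:cert} are the formulas for its certificates. That theorem is stated up to constants, and the success bounds defining its certificates remain valid when $c_\tau$ is increased. The normalization $c_\tau\ge8$ therefore loses nothing (see also Appendix~\ref{app:constant}).

Taking $p_\tau=1$ and $c_\tau=8$ gives the improved sufficient sample sizes
\[
\bigl(16a_{\fl}L_{\fl}/\delta\bigr)^{1/\gamma_{\fl}}
\qquad\text{and}\qquad
\max_{\tau\in\{\hi,\lo\}}\bigl(32a_\tau L_\tau/\delta\bigr)^{1/\gamma_\tau}.
\]
Appendix~\ref{app:example} recalls a family in which $L_{\fl}/L_{\hier}$ is exponential.

\section{Discussion and Conclusion}

To pass from imitation to search, it is enough that the student's shortlist is the heaviest set of $k$ actions under the student's own policy. This fact bounds the omitted teacher mass linearly in the intrinsic loss and the KL error. The separation then comes from counting decisions.

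Like the original result, Theorem~\ref{thm:main} takes the learning curves as hypotheses and compares sufficient sample sizes. It gives no lower bound for any particular learning algorithm. The larger exponent in (ii) for $p<1$ reflects slack in both certificates, but the exponential separation persists at $p=1$.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Statistical provability.}
\citet{sau2026b} introduced statistical provability, and \citet{sau2026a} proved the separation studied here. We know of no other proof of it. Their Lemma~1 converts KL error into omission probability by splitting at a margin threshold, in the manner of the comparison inequalities of \citet{audibert2007}. Lemma~\ref{lem:omit} below replaces that step.

\paragraph{Log-loss and small Bayes error.}
It is known that log-loss controls classification error especially well when the Bayes error is small. \citet{foster2021} prove first-order bounds for plug-in classifiers through the triangular discrimination. For $k=1$, \citet{yang2024} determine the tight relation between KL divergence and excess error under a bound on the Bayes error, and \citet{yang2025} derive a linear bound from it. When $k=1$, inequality~\eqref{eq:gibbs} below is a tangent to the first branch of their curve, so we claim no novelty for the inequality in that case. What we add is a direct proof for arbitrary shortlists and its use to remove the margin from the separation theorem.

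\paragraph{Change of measure.}
Bounding the gain from a reweighting by a KL divergence is classical. It is Gibbs' inequality, or the easy direction of the variational formula of \citet{donsker1975}. Weights of the form $1\pm t$ are the payoffs of a fractional bet, as in \citet{kelly1956}.

\paragraph{Top-$k$ prediction and imitation learning.}
\citet{mao2024} bound excess top-$k$ risk by excess surrogate risk for several losses, including cross-entropy. \citet{foster2024} analyze log-loss behavior cloning through the Hellinger distance between trajectory laws. Their learner executes its policy, whereas a prover here searches its shortlists.

\section{Proofs of the Main Theorems}\label{app:proofs}

The trained student is fixed throughout. If the hypotheses of Theorem~\ref{thm:main} hold only on an event of the training sample, then its conclusions hold on that event.

\subsection{From KL error to omitted mass}

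\begin{lemma}[Linear omission bound]\label{lem:omit}
Let $q,\pi$ be distributions on a finite set, and let $P,Q$ be subsets with $\pi(P)\ge\pi(Q)$. Then
\[
q(P^c)\le\tfrac32\,q(Q^c)+4\,\KL(q\|\pi).
\]
\end{lemma}

\begin{proof}
We may assume $\KL(q\|\pi)<\infty$. Put $w:=(1+\frac13\one_{P^c})(1-\frac13\one_{Q^c})$. Expanding the product and dropping the nonpositive cross term gives
\[
\sum_a\pi(a)w(a)\le1+\tfrac13\bigl(\pi(P^c)-\pi(Q^c)\bigr)\le1.
\]
Hence, by $\log x\le x-1$,
\begin{equation}\label{eq:gibbs}
q(P^c)\log\tfrac43-q(Q^c)\log\tfrac32-\KL(q\|\pi)
=\sum_{a:q(a)>0}q(a)\log\frac{\pi(a)w(a)}{q(a)}
\le\sum_a\pi(a)w(a)-1\le0.
\end{equation}
Divide by $\log\frac43$, and use $(\frac32)^2\le(\frac43)^3$ and $\log\frac43\ge1-\frac34$.
\end{proof}

\subsection{Settings 1--2: success guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:success}]
Let $\omega_\tau:=\PP_{\calD_\tau}(a\notin\Top(\pi_\tau(\cdot\mid s)))$. By Assumption~\ref{ass:complete}, the search can fail only if the graph is not covered or some teacher action is omitted. A union bound and \eqref{eq:occ} give
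\begin{equation}\label{eq:union}
1-\SP\le\Delta+\sum_{\tau\in I}L_\tau\omega_\tau.
\end{equation}
At each state take $P=\Top(\pi_\tau(\cdot\mid s))$ and $Q=\Top(q_\tau(\cdot\mid s))$. Both have $k$ elements, so $\pi_\tau(P\mid s)\ge\pi_\tau(Q\mid s)$. Averaging Lemma~\ref{lem:omit} over $\calD_\tau$ gives $\omega_\tau\le\frac32\eta_\tau+4e_\tau$. Since $\omega_\tau\le1$, we may replace $e_\tau$ by $\min\{e_\tau,1\}\le e_\tau^{p_\tau}$. Substitute into \eqref{eq:union}.
\end{proof}

\subsection{Setting 3: sufficient trace counts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N$ is at least the student's threshold in \eqref{eq:cert}, then for each $\tau\in I$,
\begin{equation}\label{eq:budget}
c_\tau L_\tau e_\tau^{p_\tau}\le b_\tau L_\tau N^{-p_\tau\gamma_\tau}\le\frac{\delta}{2|I|}.
\end{equation}
Since $c_\tau\ge8$, we get $\sum_{\tau\in I}L_\tau e_\tau^{p_\tau}\le\delta/16$. Theorem~\ref{thm:success} now gives $1-\SP\le\frac32\cdot\frac\delta2+4\cdot\frac{\delta}{16}=\delta$, which is (i). With a common exponent, \eqref{eq:cert} gives
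\[
\Bigl(\frac{\bar N_{\fl}(\delta)}{\bar N_{\hier}(\delta)}\Bigr)^{p\gamma}
=\frac{b_{\fl}L_{\fl}}{2\max\{b_{\hi}L_{\hi},\,b_{\lo}L_{\lo}\}}
\ge\kappa\,\frac{L_{\fl}}{L_{\hier}},
\]
which is (ii). In (iii), $p\gamma$ is fixed and $\kappa$ is bounded away from zero, so both claims follow from (ii).
\end{proof}

\section{Further Discussion}

Nothing in this appendix is used in the proofs above.

\subsection{Can the Exponent Be Improved Further?}

It cannot under these hypotheses. Let $k=1$, and take two theorems with probabilities $\varepsilon$ and $1-\varepsilon$. Each is proved along its own chain of $L$ decision states. Every such state offers two actions, one that advances and one that leads to a dead end. The teacher always advances, so $\eta=0$ and \eqref{eq:margin} holds with $C=1$ for every $\beta$.

Let the student copy the teacher except at the initial state of the first theorem. There it is uniform, and the tie is resolved toward the dead end. Then $1-\SP=\varepsilon$ and $e=\varepsilon(\log2)/L$. Whenever $N<(aL/(\delta\log2))^{1/\gamma}$, some $\varepsilon\in(\delta,1]$ therefore satisfies $e\le aN^{-\gamma}$. So the hypotheses alone cannot certify a sample size of smaller order than $(aL/\delta)^{1/\gamma}$.

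\subsection{What About Constants Below Eight?}\label{app:constant}

The theorem statements of \citet{sau2026a} leave $c_\tau$ unspecified. Their proof produces the value $c(C,\beta)=\min_{v>0}(Cv^\beta+2v^{-2})$, which can be less than $8$. Under \eqref{eq:margin}, Theorem~\ref{thm:main} also holds with this value and $p=\beta/(\beta+2)$. This changes the thresholds only by a constant factor. For completeness we verify it by a variant of their argument.

Drop $\tau$, take $P,Q$ as in the proof of Theorem~\ref{thm:success}, and let $r:=q(Q)-q(P)\in[0,1]$ at each state. Since $\pi(P)\ge\pi(Q)$, we have $r\le\|q-\pi\|_1$. Pairing $Q\setminus P$ with $P\setminus Q$ shows that $r=0$ or $r\ge g(s)$. Hence $r\le\one\{g(s)\le u\}+r^2/u^2$ for every $u>0$. Averaging and using Pinsker's inequality, $\|q-\pi\|_1^2\le2\KL(q\|\pi)$, gives
\[
\omega-\eta\le\inf_{u>0}\bigl(Cu^\beta+2e/u^2\bigr)=c(C,\beta)\,e^p.
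\]
Now \eqref{eq:union} and \eqref{eq:budget} give $1-\SP\le\delta/2+\delta/2$. Parts (ii) and (iii) did not use $c_\tau\ge8$.

\section{Example: Counting Decisions under Repeated Duplication}\label{app:example}

This family is from \citet{sau2026a}, who model it on the cut-elimination phenomenon emphasized by \citet{boolos1984}. Suppose that $B^{(0)}$ follows from the hypotheses by a chain of $\ell\ge1$ implications. Put $B^{(j+1)}:=B^{(j)}\wedge B^{(j)}$, and take $B^{(D)}$ as the goal.

The hierarchical proof has one block for each $B^{(j)}$, and block $j+1$ calls block $j$ twice. Counting one high-level decision per block and one low-level decision per implication gives $L_{\hi}=D+1$ and $L_{\lo}=\ell$. The unfolded lengths satisfy $f_0=\ell$ and $f_{j+1}=2f_j+1$, so
\[
\frac{L_{\fl}}{L_{\hier}}=\frac{2^D(\ell+1)-1}{\ell+D+1}\ge\frac{2^D}{D+2}.
\]
This is the exponential length ratio required in Theorem~\ref{thm:main}(iii).

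\end{document}
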